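\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathrm H}
\newcommand{\BB}{\mathrm B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inexact Newton Methods with Solver-Independent Efficient Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

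\begin{document}
\maketitle

\begin{abstract}
An inexact solver can inflate the covariance of averaged Newton iterates or move
their limit. We show that both effects disappear when a small multiple of the
running sum of scores is added to the solver's input. The average is then first
order equivalent to the full-sample estimator for every solver with relative
residual bounded below one, and for every positively homogeneous solver with
closed graph that converges without noise. The solver may be nonlinear, biased,
randomized, or have memory, and its Hessian approximation need not converge. The
result holds locally on Riemannian manifolds and for dependent streams. It uses
one score evaluation per observation and $O(\log n)$ solver calls. A
finite-sample bound involves conditioning only through the quality of the
solver, and confidence regions require no Hessian estimate. For strongly convex
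objectives, a version that updates after every observation is efficient from any
starting point, with schedules that do not depend on the problem or the solver.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic fact of deterministic optimization is that a Newton system need not be
solved accurately. Any solver whose relative residual stays below a constant
$\theta<1$ gives local linear convergence \citep{DES}. One may therefore choose
among truncated conjugate gradients, sketches, and approximate Hessians on
computational grounds alone.

Statistical inference has not had this freedom. Let $\HH$ be the derivative of a
population field at its root $x_\star$, and let $\xi_i$ be the scores there.
Polyak-Ruppert averaging with exact solves reproduces the error
$-\HH^{-1}n^{-1}\sum_i\xi_i$ of the full-sample estimator. With a freshly
randomized linear solver, \citet{Chang} show that the limiting covariance
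acquires an additional term. They leave residual adaptive solvers and dependent
streams open. Residual adaptation is the more serious difficulty, because it
makes the direction a nonlinear function of the noise. For example, take
$\HH=\operatorname{diag}(1,2)$ and a centered score equal to $(1,0)$, $(0,1)$,
or $(-1,-1)$ with equal probabilities. One conjugate gradient step returns a
direction with mean $(1/9,-1/18)$, so the root is not even an equilibrium of the
mean recursion.

Our remedy does not model the solver. However the evaluation points are chosen,
their average $\bar x_n$ and the sum $z$ of all observed scores satisfy
\begin{equation}\label{eq:intro}
 \HH(\bar x_n-x_\star)=-\frac1n\sum_{i=1}^n\xi_i+\frac zn
 +\text{higher order terms}.
\end{equation}
Every first order effect of the solver is thus contained in one observable
vector. It is enough to make $z=o_p(\sqrt n)$ while keeping the iterates close
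to the root. We do so by adding a small multiple of $z$ to the right hand side
that the solver receives. The solver then corrects its own accumulated errors.
We call this modification \emph{score feedback}.

Our main conclusion is that, with score feedback, convergence without noise
implies efficiency with noise. Theorem~\ref{thm:main} proves efficiency under a
single input-output inequality for the solver. It applies on manifolds, to
dependent streams, and to fields that are merely differentiable at the root.
Theorem~\ref{thm:solvers} derives that inequality from the classical residual
condition, and also from qualitative noiseless convergence of a homogeneous
solver with memory. Theorem~\ref{thm:finite} shows that the conditioning
advantage of the solver is retained in finite samples.
Theorem~\ref{thm:online} gives a global, horizon-free version with one update
per observation.

\subsection{Related work}

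The efficiency of averaging is due to \citet{Ruppert} and \citet{PJ}, and
\citet{Trip} extend it to manifolds. Solver dependent limits for sketched Newton
methods are obtained by \citet{NaM}, \citet{Du}, and \citet{Chang}. We use the
geometric setting of the last paper. For predictable linear preconditioners,
\citet{AnHuoA,AnHuoB} obtain the sandwich covariance under a rate of
stabilization.

The closest result is that of \citet{WYN}, who remove covariance inflation by
giving the solver a moving average of gradients. Their theorem concerns
accelerated sketch and project, which is linear in its right hand side. It uses
independent observations, a consistent Hessian estimate, and a lower bound on
the number of inner steps. Theorem~\ref{thm:main} needs none of these features.
Proposition~\ref{prop:fail} shows that gradient averaging alone can lose
root-$n$ consistency for a solver with arbitrarily small relative residual.

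Several ingredients have earlier sources. Identity \eqref{eq:intro} underlies
the classical averaging proofs, and \citet{Suv} state it for arbitrary online
procedures. They also prove efficiency of Nesterov's method with large batches.
\citet{AJT} study a vanishing average gradient as a goal in itself. Running
sums of scores drive the methods of \citet{Bather} and \citet{Nesterov}, and
\citet{Pag} mix short and long gradient averages. Our feedback is a form of
low-gain integral control \citep{Davison}, and its error cancellation resembles
sigma-delta quantization \citep{DD}. Error feedback \citep{SK} also accumulates
errors, but must observe them, which here would require $\HH$. Specific
variance-reduced methods match the full-sample estimator using repeated
evaluations of an observation \citep{Frostig,Root}. What is new here is that a
single modification gives efficiency for all the solvers above, including
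nonlinear and nonconvergent ones.

We call an estimator \emph{efficient} if it has the influence function
$-\HH^{-1}\xi$. For independent observations, its covariance is then the local
minimax benchmark of stochastic optimization \citep{DR}.

Section~\ref{sec:method} defines the procedure, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:examples} treats particular solvers. All
remaining proofs are in Appendix~\ref{app:proofs}.

\section{Averaged Newton inference with score feedback}\label{sec:method}

Let $\M$ be a $d$-dimensional Riemannian manifold with a $C^2$ retraction $R$.
Fix a public anchor $a$ whose chart $R_a^{-1}$ covers a neighborhood $U$ of
$x_\star$. A smooth frame on $U$ identifies tangent spaces with $\R^d$, and we
express all tangent vectors in this frame. Observation $i$ supplies a score
$\widehat G_i(x)$ for the population field $G(x)$. We have $G(x_\star)=0$ and put
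$\xi_i=\widehat G_i(x_\star)$.

A \emph{solver} receives vectors $v_1,v_2,\ldots$ and returns directions
$D_1,D_2,\ldots$. It may use earlier inputs, the observations seen so far, and
randomness independent of the stream. Exact Newton is $D_t=\HH^{-1}v_t$.

\begin{algorithm}[ht]
\caption{Newton averaging with score feedback}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_1\in U$, gain $\gamma$, batch sizes $b_1+\cdots+b_T=n$, and a solver.
\State Set $z_0=0$.
\For{$t=1,\ldots,T$}
\State Let $g_t$ be the mean of $\widehat G_i(x_t)$ over the next $b_t$ observations.
\State Set $v_t=g_t+\gamma z_{t-1}/b_t$ and $z_t=z_{t-1}+b_tg_t$.
\State Pass $v_t$ to the solver, receive $D_t$, and set $x_{t+1}=R_{x_t}(-D_t)$.
\EndFor
\Ensure $\bar x_n=R_a\{n^{-1}\sum_{t\le T}b_tR_a^{-1}(x_t)\}$.
\end{algorithmic}
\end{algorithm}

Apart from the solver and the geometry, the algorithm stores a fixed number of
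vectors. If one of $x_1,\ldots,x_T$ leaves $U$, the output is defined
arbitrarily. Batch sizes are deterministic and must vary slowly:
\begin{equation}\label{eq:slow}
 \max(b_{t+1}/b_t,\ b_t/b_{t+1})\le1+\gamma/4 .
\end{equation}
Our default is a \emph{tent schedule}, which grows geometrically and then
shrinks geometrically. Large batches limit the nonlinear error, and small final
batches leave little score uncorrected. For an integer $b$ with
$32/\gamma\le b\le n$, define
\[
 \pi_{t,T}=(1+\gamma/8)^{\min(t-1,T-t)},\qquad S_T=\sum_{t\le T}\pi_{t,T}.
\]
Take the largest $T$ with $bS_T\le n$. Obtain $b_t$ by rounding $n\pi_{t,T}/S_T$
up or down so that the total is $n$. For fixed $\gamma$, this gives
$T=O(\log n)$.

\section{Efficient limit and one-pass inference}\label{sec:theory}

\subsection{Conditions and influence representation}

Fix any inner product norm $\norm\cdot$ on $\R^d$. The algorithm does not use
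it, so it may be adapted to the problem.

\paragraph{Local field.}
Let $\mathrm M$ be the derivative at zero of
$\zeta\mapsto R_a^{-1}\{R_{x_\star}(\zeta)\}$, and put
$u(x)=\mathrm M^{-1}\{R_a^{-1}(x)-R_a^{-1}(x_\star)\}$. The anchor average is
the arithmetic average in this coordinate. Taylor's theorem gives, with
$u=u(x)$,
\begin{equation}\label{eq:chart}
 R_{x_\star}^{-1}(x)=u+O(\norm u^2),\qquad
 u\{R_x(-D)\}=u-D+O(\norm u^2+\norm D^2).
\end{equation}

\begin{assumption}\label{ass:field}
$G(x)=\HH u(x)+o(\norm{u(x)})$ as $x\to x_\star$, with $\HH$ invertible.
\end{assumption}

No symmetry or sign condition is placed on $\HH$. We measure errors by
$w(x)=\HH u(x)$ and write $w_t=w(x_t)$.

\paragraph{Observation stream.}
For a block $B$ of consecutive indices, let
$\GG_B(x)=|B|^{-1/2}\sum_{i\in B}\{\widehat G_i(x)-G(x)\}$. A random point
$X\in U$ \emph{precedes} $B$ if it is a function of earlier observations and of
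randomness independent of the stream. The starting point precedes the first
batch.

\begin{assumption}\label{ass:stream}
There is $\sigma<\infty$ with $\norm{\GG_B(X)}_{L^2}\le\sigma$ whenever $X$
precedes $B$. Moreover,
\[
 \Delta(b,\tau):=\sup\E\norm{\GG_B(X)-\GG_B(x_\star)}\longrightarrow0
 \qquad(b\to\infty,\ \tau\to0),
\]
where the supremum is over $|B|\ge b$ and preceding $X$ with
$\norm{w(X)}\le\tau$.
\end{assumption}

For i.i.d.\ observations with mean field $G$, it suffices that the score have
bounded variance on $U$ and be $L^2$ continuous at $x_\star$. This allows
discontinuous scores, such as those of quantiles. It also allows Fr\'echet
scores on a compact manifold whenever the cut locus of $x_\star$ has probability
zero.

For a uniformly ergodic Markov chain, with $G$ the stationary mean, it suffices
that the scores be bounded and uniformly Lipschitz in $x$. Indeed, from any
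initial state, a sum of $b$ values of a centered bounded function $f$ has second
moment at most $Cb\sup\norm f^2$. For a general stationary stream, it suffices
that $\sup_x\norm{\GG_B(x)}$ be bounded in $L^2$ and that $\GG_B$ be
stochastically equicontinuous at $x_\star$.

\paragraph{Solver.}
Let $\F_t$ contain the history up to the formation of $v_t$, including the
solver's state and curvature information, but not the fresh seed for call $t$.
Define
\[
 p_t=v_t-\HH D_t,\qquad \iota_t=v_t-p_{t-1},\qquad p_0=0 .
\]
On the noiseless linear problem, the residual $p_t$ would be the next input.
The \emph{innovation} $\iota_t$ is the departure of the actual input from that
prediction.

\begin{assumption}\label{ass:solver}
There are $K\ge1$ and $\theta\in[0,1)$ such that
\begin{equation}\label{eq:track}
 \norm{p_t\ind_{A_t}}_{L^2}\le
 K\sum_{j=1}^t\theta^{t+1-j}\norm{\iota_j\ind_{A_j}}_{L^2}
\end{equation}
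for every decreasing sequence of events $A_t\in\F_t$ with
$x_1,\ldots,x_t\in U$ on $A_t$.
\end{assumption}

We say that \eqref{eq:track} holds \emph{pathwise} if it also holds almost
surely with $\norm\cdot$ in place of the $L^2$ norm. Put
\[
 \Gamma=K/(1-\theta),\qquad \varepsilon=1/(100\Gamma).
\]

\paragraph{Localization.}
By Assumption~\ref{ass:field} and \eqref{eq:chart}, we can choose $r>0$ and a
nondecreasing function $\delta$, with $\delta(0+)=0$ and $\delta\le\varepsilon$
on $[0,2r]$, having the following properties. The coordinate ball
$\norm w\le2r$ lies in $U$. With $\omega(\tau)=\tau\delta(\tau)$, $w=w(x)$, and
$\widetilde w=w-\HH D$,
\begin{equation}\label{eq:local}
 \norm{G(x)-w}\le\omega(\norm w),\qquad
 \norm{w\{R_x(-D)\}-\widetilde w}\le\omega(\norm w)+\omega(\norm{\widetilde w})
\end{equation}
whenever $\norm w\le2r$ and $\norm{\widetilde w}\le r$. Set
$\widetilde w_1=w_1$ and $\widetilde w_{t+1}=w_t-\HH D_t$, and define
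\[
 A_t=\{\norm{\widetilde w_j}\le r\text{ for all }j\le t\},\qquad
 \mathcal R_n=w(\bar x_n)+\frac1n\sum_{i=1}^n\xi_i .
\]
By induction, $\norm{w_t}\le r+3\varepsilon r\le2r$ on $A_t$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:field}--\ref{ass:solver} hold with constants
independent of $n$. Fix $\gamma\in(0,\varepsilon]$ and use the tent schedule
with $b\to\infty$ and $b=o(\sqrt n)$. Then
\begin{equation}\label{eq:L1}
 \sqrt n\,\E(\norm{\mathcal R_n}\ind_{A_T})\longrightarrow0 .
\end{equation}
Suppose also that $x_1\to x_\star$ in probability, or that \eqref{eq:track}
holds pathwise and $\norm{w_1}\le\varepsilon r$. Then $\PP(A_T)\to1$ and
\begin{equation}\label{eq:main}
 \sqrt n\,R_{x_\star}^{-1}(\bar x_n)
 =-\HH^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1).
\end{equation}
In particular, if $n^{-1/2}\sum_i\xi_i$ converges in law to $N(0,\mathrm S)$,
then the limit in \eqref{eq:main} is $N(0,\HH^{-1}\mathrm S(\HH^{-1})^*)$.
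\end{theorem}

The solver does not appear in \eqref{eq:main}. It need not have a mean
operator, a centered product with the score, or any limiting behavior.

The proof is a small-gain argument. The added term
$\lambda_t=\gamma z_{t-1}/b_t$ satisfies
\begin{equation}\label{eq:lambda}
 \lambda_{t+1}=\frac{b_t}{b_{t+1}}\{(1-\gamma)\lambda_t+\gamma v_t\}.
\end{equation}
Although it is built from an undiscounted sum of scores, it is a discounted
average of the solver's \emph{inputs}. The solver keeps those inputs small when
$\lambda_t$ moves slowly, and $\lambda_t$ moves slowly when $\gamma$ is small.
Hence $v_t$, $\lambda_t$, and $w_t$ all stay at the noise level $b_t^{-1/2}$,
up to a transient. The final sum $z_T$ therefore has the size of the last batch
sum rather than that of the whole stream.

\subsection{Convergence without noise}

We now derive Assumption~\ref{ass:solver} from conditions that involve no
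observation noise. Call a solver \emph{homogeneous} if it can be described as
follows.
\begin{itemize}
\item Its state is $(m_t,c_t)\in\R^q\times\mathcal C$, where $\mathcal C$ is a
compact metric space and $m_1=0$. The first component holds quantities such as
momentum. The second holds scale-free quantities such as a safeguarded
preconditioner.
\item Its seeds $\Omega_t$, if any, are identically distributed in a compact
metric space. Each $\Omega_t$ is independent of $\F_t$ and
$\F_{t+1}$-measurable.
\item Every transition $(v_t,m_t,c_t,\Omega_t;D_t,m_{t+1},c_{t+1})$ lies in a
fixed closed set $\mathcal A$. This set is invariant under multiplication of
$(v,m,D,m')$ by a positive scalar, and on it
$\norm D+\norm{m'}\le C(\norm v+\norm m)$.
\end{itemize}
When several transitions are available, the choice among them may be
adversarial. A \emph{run} is a sequence of consecutive transitions in
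$\mathcal A$, started from any state. It is \emph{noiseless} if
$v_{j+1}=v_j-\HH D_j$ throughout. Write $y_j=(v_j,m_j)$ and
$\norm{y_j}=\norm{v_j}+\norm{m_j}$.

\begin{theorem}\label{thm:solvers}
Assumption~\ref{ass:solver} holds in each of the following cases.
\begin{enumerate}
\item[(i)] For some $\theta<1$, whenever $x_t\in U$,
\begin{equation}\label{eq:forcing}
 \E(\norm{v_t-\HH D_t}^2\mid\F_t)\le\theta^2\norm{v_t}^2 .
\end{equation}
Here $K=1$. If \eqref{eq:forcing} holds without the expectation, then
\eqref{eq:track} holds pathwise.
\item[(ii)] The solver is homogeneous, uses no seeds, and $y_j\to0$ along every
infinite noiseless run. Here \eqref{eq:track} holds pathwise.
\item[(iii)] The solver is homogeneous and, for some $N$,
$\sup_{\norm{y_0}=1,\,c_0}\E\sup\norm{y_N}^2<1$. The inner supremum is over
noiseless runs from $(y_0,c_0)$ with the given seeds.
\end{enumerate}
\end{theorem}

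Case (i) is the condition of \citet{DES}, required only in mean square. Its
threshold is exact, since $\theta=1$ permits $D_t=0$. The same range of
tolerances therefore guarantees deterministic convergence and statistical
efficiency. Case (ii) assumes no rate, descent property, or Lyapunov function.

\subsection{Conditioning and finite samples}

An asymptotic statement alone would not show that the benefit of a Newton
solver survives the modification. The next bound does.

\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{ass:field}--\ref{ass:solver} hold,
$\delta(\tau)\le L\tau$, and
$\E\norm{\GG_B(X)-\GG_B(x_\star)}\le\ell\norm{w(X)}_{L^2}$ whenever $X$ precedes
$B$. Let $\gamma\le\varepsilon$, let the schedule satisfy \eqref{eq:slow}, and
put $e=\norm{w_1\ind_{A_1}}_{L^2}$. For an absolute constant $C$,
\begin{align*}
 \E(\norm{\mathcal R_n}\ind_{A_T})
 &\le\frac Cn\Big\{\frac\Gamma\gamma(\sigma\sqrt{b_T}+b_1e)
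 +L\Gamma^2\Big(\sigma^2T+\frac{b_1e^2}\gamma\Big)
 +\ell\Gamma\Big(\sigma T+\frac{e\sqrt{b_1}}\gamma\Big)\Big\},\\
 \PP(A_T^c)&\le\PP(A_1^c)+\frac{C\Gamma^2}{r^2}
 \Big(\sigma^2\sum_{t\le T}\frac1{b_t}+\frac{e^2}\gamma\Big).
\end{align*}
\end{theorem}

For $\HH\succ0$, take $\norm v^2=v^*\HH^{-1}v$. Then
$\norm{w(x)}^2=u^*\HH u$, and every quantity in the bound is invariant under
linear reparametrization of the problem and solver. Neither the dimension nor
the condition number of $\HH$ enters separately.

For a fixed problem, the tent schedule with $b=\lceil\log n\rceil$ gives
$\E(\norm{\mathcal R_n}\ind_{A_T})=O(n^{-1}\log n)$. Solver inaccuracy affects
only the constant in this remainder. If the horizon is unknown, take
$b_t=(t+t_0)^2$ with an integer $t_0\ge12/\gamma$. The bound is then
$O(n^{-2/3})$ at the end of every batch.

\subsection{One update per observation}

On $\R^d$, score feedback also works without batches, localization, or a bound
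on the solver constants. In this subsection the norm is Euclidean. From a fixed
$x_1$ and $m_0=z_0=0$, let $g_k=\widehat G_k(x_k)$ and
\begin{equation}\label{eq:online}
\begin{aligned}
 m_k&=(1-\beta_k)m_{k-1}+\beta_kg_k,&\qquad z_k&=z_{k-1}+g_k,\\
 v_k&=m_k+\gamma_kz_{k-1},& x_{k+1}&=x_k-\eta_kD_k .
\end{aligned}
\end{equation}
Take $\beta_k=k^{-\alpha_1}$, $\eta_k=\eta_0k^{-\alpha_2}$, and
$\gamma_k=k^{-\alpha_3}$, with any $\eta_0>0$ and
\[
 1/2<\alpha_1<\alpha_2<\alpha_3<(1+\alpha_1)/2 .
\]
One choice is $(0.6,0.65,0.7)$. Setting $\gamma_k=0$ instead gives the gradient
averaging recursion of \citet{WYN}.

\begin{theorem}\label{thm:online}
Let $G=\nabla F$, where $F$ is strongly convex with Lipschitz gradient and
$\norm{G(x)-\HH(x-x_\star)}\le L\norm{x-x_\star}^2$. Let the scores be i.i.d.\
with mean $G$ and $\E\norm{\xi_1}^2<\infty$. Assume that
$\E\norm{\widehat G_1(x)-\xi_1}^2$ is at most $C(1+\norm{x-x_\star}^2)$ and
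tends to zero as $x\to x_\star$. Suppose that, for some $c_1,c_2>0$,
\begin{equation}\label{eq:angle}
 \E(\ip{v_k}{D_k}\mid\F_k)\ge c_1\norm{v_k}^2-c_2\beta_k,\qquad
 \E(\norm{D_k}^2\mid\F_k)\le c_2(\norm{v_k}^2+\beta_k).
\end{equation}
Then, from every starting point, $\bar x_n=n^{-1}\sum_{k\le n}x_k$ satisfies
\[
 \E\Big\lVert\sqrt n(\bar x_n-x_\star)
 +\HH^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big\rVert\longrightarrow0 .
\]
\end{theorem}

Condition \eqref{eq:angle} is the usual requirement that a direction be
gradient related. It holds for $D_k=\mathrm P_kv_k$ whenever the symmetric
matrices $\mathrm P_k$ have spectra in a fixed compact subset of $(0,\infty)$.
They may depend on the current observation and jump by order one at every step.
The condition also tolerates an arbitrary additive error of size
$k^{-\alpha_1/2}$. Implementation bias of order $k^{-\rho}$ is therefore
harmless for any $\rho>1/4$, with a suitable schedule. Without feedback, bias
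of order $k^{-1/2}$ can already shift the limit \citep{Chang}.

\subsection{Confidence regions}

Given consistent estimates of $\HH$ and $\mathrm S$, the ordinary sandwich Wald
region is valid without a solver correction. Neither estimate is needed for the
following batch means construction, used for stochastic gradients by
\citet{ZD}.

Divide the stream into a fixed number $J>d$ of equal consecutive segments. Run
Algorithm~\ref{alg:main} on each, and let $Y_1,\ldots,Y_J$ be the outputs in the
anchor chart. For \eqref{eq:online}, use the $J$ segment averages of a single
trajectory. Let $\bar Y$ and $\widehat{\mathrm C}$ be their sample mean and
unbiased sample covariance.

\begin{corollary}\label{cor:region}
Suppose each run satisfies all conditions of Theorem~\ref{thm:main}, or that
Theorem~\ref{thm:online} applies. Suppose the normalized segment sums of the
$\xi_i$ converge jointly to independent $N(0,\mathrm S)$ vectors, with
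$\mathrm S\succ0$. Then $R_a(\bar Y)$ is efficient, and
\[
 \Big\{x:\ J\{\bar Y-R_a^{-1}(x)\}^*\widehat{\mathrm C}^{-1}
 \{\bar Y-R_a^{-1}(x)\}\le\frac{d(J-1)}{J-d}F_{d,J-d,1-\alpha}\Big\}
\]
has asymptotic coverage $1-\alpha$, where $F_{d,J-d,1-\alpha}$ is the
$1-\alpha$ quantile of the $F_{d,J-d}$ law.
\end{corollary}

\begin{proof}
Each $Y_j-R_a^{-1}(x_\star)$ equals $-\mathrm M\HH^{-1}$ times the corresponding
segment mean of the $\xi_i$, up to $o_p(n^{-1/2})$. Averaging over $j$ proves
efficiency. By the continuous mapping theorem, the statistic at $x_\star$
converges to Hotelling's statistic for $J$ independent Gaussian vectors.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Residual adaptive and sketched solves}

Let $\HH\succ0$ and $\norm v^2=v^*\HH^{-1}v$. Let $\BB_t$ be any
$\F_t$-measurable approximation with $\HH\preceq\BB_t\preceq\kappa\HH$. It may
use the same observations as the score and need not converge. Write
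$\norm D_{\BB}^2=D^*\BB D$, and suppose the inner iteration satisfies
\[
 \E(\norm{D_t-\BB_t^{-1}v_t}_{\BB_t}^2\mid\F_t)
 \le(1-\mu)\norm{\BB_t^{-1}v_t}_{\BB_t}^2
\]
for some $\mu>0$. Since
\[
 \norm{v-\HH D}^2\le\norm v^2-2v^*D+D^*\BB D
 =\norm v^2+\norm{D-\BB^{-1}v}_{\BB}^2-v^*\BB^{-1}v,
\]
condition \eqref{eq:forcing} holds with $\theta^2=1-\mu/\kappa$. Thus
$\Gamma\le2\kappa/\mu$. Expanding the square also gives \eqref{eq:angle}.

This covers conjugate gradients with any stopping rule that takes at least one
step. It covers one greedy coordinate step, and one rank one sketch and project
step from a spanning sketch law. In the product torus model of \citet{Chang}, a
single coordinate sketch per observation doubles the limiting covariance. The
corresponding projection step has $\theta^2=1/2$ at every condition number, and
under Algorithm~\ref{alg:main} it gives the sandwich covariance.

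\subsection{Solvers with memory}

Heavy ball and Nesterov iterations with constant parameters are linear.
Theorem~\ref{thm:solvers}(ii) applies whenever their noiseless iteration matrix
has spectral radius below one.

For a nonlinear example, let $\HH$ be symmetric with spectrum in
$[h_-,h_+]\subset(0,\infty)$. The safeguarded method of \citet{BB} is
\[
 D_t=v_t/h_t,\qquad
 h_t=\operatorname{clip}_{[h_-,h_+]}
 \frac{D_{t-1}^*(v_{t-1}-v_t)}{D_{t-1}^*D_{t-1}},
\]
with any $h_t\in[h_-,h_+]$ allowed when $D_{t-1}=0$. It is homogeneous with
$m_t=(v_{t-1},D_{t-1})$. In a noiseless run, the ratio is a Rayleigh quotient of
$\HH$ after the first step, so clipping is inactive. \citet{Raydan} proves that
the unclipped method converges on every strictly convex quadratic, from any
initial point and positive first step. Hence Theorem~\ref{thm:solvers}(ii)
applies. The average is efficient even though the residuals need not decrease
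and each step length is computed from a noisy difference.

\subsection{Gradient averaging without feedback}

The term $\gamma_kz_{k-1}$ cannot be omitted from Theorem~\ref{thm:online}.

\begin{proposition}\label{prop:fail}
Let $d=1$ and $\widehat G_i(x)=x+\xi_i$, with independent standard normal
$\xi_i$. For any $\theta\in(0,1)$, the solver $D=v+\theta|v|$ has relative
residual $\theta$. If it is used in \eqref{eq:online} with $\gamma_k=0$, then for
some $c>0$,
\[
 \liminf_{n\to\infty}\PP(|\bar x_n|\ge cn^{-\alpha_1/2})>0 .
\]
In particular, $\sqrt n\,\bar x_n$ is not tight.
\end{proposition}

\section{Concluding remarks}

With score feedback, the first order theory of an averaged Newton method no
longer depends on its solver. What must be checked is the solver's behavior on a
noiseless linear problem. This gives efficient inference for residual adaptive
solvers and dependent streams, and removes the need for solver replication or
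stabilization.

The results concern the modified input, not the unmodified recursion, and they
require the full score vector. On manifolds they are local, and the gain in
Algorithm~\ref{alg:main} must be small relative to $1/\Gamma$. Our numerical
constants are conservative. The best dependence on $\Gamma$ and the practical
choice of gain remain open.

\appendix
\section{Theory supplements and proofs}\label{app:proofs}

\subsection{Stability of the feedback loop}

Put $r_t=G(x_t)-w_t$ and $\nu_t=g_t-G(x_t)$, so that
\begin{equation}\label{eq:v}
 v_t=w_t+r_t+\nu_t+\lambda_t .
\end{equation}
Write $\norm X_t=\norm{X\ind_{A_t}}_{L^2}$. These seminorms decrease in $t$.

\begin{lemma}\label{lem:loop}
Assume \eqref{eq:slow}, \eqref{eq:track}, \eqref{eq:local}, and
$\gamma\le\varepsilon$. Put $\varrho=1-\gamma/4$. Let the numbers $s_t$ satisfy
\[
 s_{t+1}\ge\varrho s_t,\qquad \norm{w_1}_1\le s_1,\qquad\norm{\nu_t}_t\le s_t .
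\]
Then
\[
 \norm{w_t}_t\le32\Gamma s_t,\qquad
 \norm{\widetilde w_{t+1}}_t\le48\Gamma s_t,\qquad
 \norm{z_t}_t\le16\Gamma b_ts_t/\gamma .
\]
If \eqref{eq:track} holds pathwise, the same implication holds at almost every
outcome with $\norm X_t=\norm X\ind_{A_t}$.
\end{lemma}

\begin{proof}
Put $V=8\Gamma\ge8$. We prove by induction on $t$ that
\begin{equation}\label{eq:induct}
 \norm{\iota_j}_j\le4s_j\quad(j\le t),\qquad \norm{\lambda_t}_t\le2Vs_t .
\end{equation}
For $t=1$, we have $\lambda_1=0$ and $\norm{\iota_1}_1\le(2+\varepsilon)s_1$.

Assume \eqref{eq:induct} at $t$. Since $v_t=p_{t-1}+\iota_t$ and $K\ge1$,
inequality \eqref{eq:track} bounds both $\norm{v_t}_t$ and $\norm{p_t}_t$ by
\[
 4K\sum_{j\le t}\theta^{t-j}s_j
 \le\frac{4Ks_t}{1-\theta/\varrho}\le Vs_t .
\]
The last step uses $\varrho-\theta\ge(1-\theta)/2$. By \eqref{eq:v} and
\eqref{eq:local}, $(1-\varepsilon)\norm{w_t}_t\le(3V+1)s_t$. As
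$\widetilde w_{t+1}=w_t-v_t+p_t$, it follows that
\[
 \norm{w_t}_t\le4Vs_t,\qquad\norm{\widetilde w_{t+1}}_t\le6Vs_t .
\]
Next,
\[
 \gamma z_t/b_t=\lambda_t+\gamma g_t=(1-\gamma)\lambda_t+\gamma v_t
\]
has seminorm at most $(2-\gamma)Vs_t$. This proves \eqref{eq:lambda} and all
three asserted bounds at time $t$.

It remains to advance the induction. By \eqref{eq:slow} and \eqref{eq:lambda},
\begin{align*}
 \norm{\lambda_{t+1}}_t&\le(1+\gamma/4)(2-\gamma)Vs_t
 \le2V\varrho s_t\le2Vs_{t+1},\\
 \norm{\lambda_{t+1}-\lambda_t}_t
 &\le\tfrac\gamma4\cdot2Vs_t+\gamma\norm{v_t-\lambda_t}_t
 \le\tfrac72\gamma Vs_t .
\end{align*}
By \eqref{eq:local},
$\norm{w_{t+1}-\widetilde w_{t+1}}_{t+1}\le10\varepsilon Vs_t$. Hence
$\norm{w_{t+1}}_{t+1}\le7Vs_t$ and
$\norm{r_{t+1}-r_t}_{t+1}\le11\varepsilon Vs_t$. Subtracting consecutive
instances of \eqref{eq:v} gives the exact identity
\[
 \iota_{t+1}=(w_{t+1}-\widetilde w_{t+1})+(r_{t+1}-r_t)
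 +(\nu_{t+1}-\nu_t)+(\lambda_{t+1}-\lambda_t).
\]
Since $\gamma V\le\varepsilon V=0.08$ and $\varrho\ge0.9975$,
\[
 \norm{\iota_{t+1}}_{t+1}
 \le(21\varepsilon+\tfrac72\gamma)Vs_t+s_t+s_{t+1}
 \le2.96s_t+s_{t+1}\le4s_{t+1}.
\]
This completes the induction. Only monotonicity and the triangle inequality for
the seminorms were used, so the pathwise statement follows as well.
\end{proof}

\subsection{Proofs of the local results}

Let $B_t$ be the $t$th batch. Let $X_t=x_t$ on $A_t$ and $X_t=x_\star$
otherwise. This point precedes $B_t$, so
$\norm{\nu_t}_t\le\sigma/\sqrt{b_t}$. By \eqref{eq:slow},
Lemma~\ref{lem:loop} applies with
\[
 s_t=\sigma/\sqrt{b_t}+e\varrho^{t-1},\qquad e=\norm{w_1}_1 .
\]
Condition \eqref{eq:slow} also gives $b_t\varrho^{t-1}\le b_1$. Therefore
\begin{equation}\label{eq:sums}
\begin{aligned}
 b_Ts_T&\le\sigma\sqrt{b_T}+b_1e,&
 \sum_tb_ts_t^2&\le2\sigma^2T+8b_1e^2/\gamma,\\
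 \sum_t\sqrt{b_t}\,s_t&\le\sigma T+8e\sqrt{b_1}/\gamma,\qquad&
 \sum_ts_t^2&\le2\sigma^2\sum_tb_t^{-1}+8e^2/\gamma .
\end{aligned}
\end{equation}
Put $q_t=\GG_{B_t}(X_t)-\GG_{B_t}(x_\star)$. On $A_T$ we have
$nw(\bar x_n)=\sum_tb_tw_t$. Summing the scores gives
\[
 n\mathcal R_n=z_T-\sum_tb_tr_t-\sum_t\sqrt{b_t}\,q_t
 \qquad\text{on }A_T,
\]
and hence
\begin{equation}\label{eq:master}
 n\,\E(\norm{\mathcal R_n}\ind_{A_T})\le\frac{16\Gamma}\gamma b_Ts_T
 +\sum_tb_t\E\{\omega(\norm{w_t})\ind_{A_t}\}+\sum_t\sqrt{b_t}\,\E\norm{q_t}.
\end{equation}
A union bound and Chebyshev's inequality give
\begin{equation}\label{eq:exit}
 \PP(A_T^c)\le\PP(A_1^c)+\sum_{t<T}\PP(A_t,\ \norm{\widetilde w_{t+1}}>r)
 \le\PP(A_1^c)+\frac{(48\Gamma)^2}{r^2}\sum_ts_t^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By the hypotheses and Lemma~\ref{lem:loop},
$\E\{\omega(\norm{w_t})\ind_{A_t}\}\le L(32\Gamma s_t)^2$ and
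$\E\norm{q_t}\le32\ell\Gamma s_t$. Insert these bounds and \eqref{eq:sums} into
\eqref{eq:master} and \eqref{eq:exit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants in this proof may depend on $\gamma,\Gamma,\sigma$, and $r$. Note that
$e\le r$.

We first check the tent schedule. Since $S_{T+1}\le3S_T$, maximality of $T$
gives $b\le n/S_T<3b$. Thus all $b_t\ge b$, and $b_1,b_T\le3b$. Adjacent ratios
are at most
\[
 (1+\gamma/8)\frac{1+1/b}{1-1/b}\le1+\gamma/4,
\]
so \eqref{eq:slow} holds. Summing geometric series gives
\[
 T\le C\log n,\qquad\sum_t\sqrt{b_t}\le C\sqrt n,\qquad
 \sum_tb_t^{-1}\le C/b,\qquad\sum_tb_t\varrho^{t-1}\le Cb .
\]
As $b=o(\sqrt n)$, we obtain $\sum_tb_ts_t\le C\sqrt n$. By \eqref{eq:sums}, the
three quantities $b_Ts_T$, $\sum_tb_ts_t^2$, and $\sum_t\sqrt{b_t}\,s_t$ are
$o(\sqrt n)$.

Fix $\tau\in(0,r)$ and split according to whether $\norm{w_t}\le\tau$. For the
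field remainder,
\[
 \E\{\omega(\norm{w_t})\ind_{A_t}\}
 \le\delta(\tau)\norm{w_t}_t+\varepsilon\norm{w_t}_t^2/\tau
 \le C\delta(\tau)s_t+Cs_t^2/\tau .
\]
For the stream remainder, the point equal to $X_t$ when
$\norm{w(X_t)}\le\tau$, and to $x_\star$ otherwise, precedes $B_t$. Also
$\norm{q_t}_{L^2}\le2\sigma$. Hence
\[
 \E\norm{q_t}\le\Delta(b,\tau)+2\sigma\,\PP(A_t,\ \norm{w_t}>\tau)^{1/2}
 \le\Delta(b,\tau)+Cs_t/\tau .
\]
Substitution in \eqref{eq:master} yields
\[
 \limsup_n\sqrt n\,\E(\norm{\mathcal R_n}\ind_{A_T})
 \le C\Big\{\delta(\tau)+\lim_{b\to\infty}\Delta(b,\tau)\Big\}.
\]
Letting $\tau\downarrow0$ proves \eqref{eq:L1}.

If $x_1\to x_\star$ in probability, then $\PP(A_1)\to1$, and $e\to0$ by bounded
convergence. Thus \eqref{eq:exit} tends to zero. In the pathwise case, the event
that $\norm{\nu_t}\ind_{A_t}\le\varepsilon r$ for all $t$ has probability at
least $1-C/b$. On this event, apply the pathwise form of Lemma~\ref{lem:loop}
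with $s_t=\varepsilon r$. It gives
$\norm{\widetilde w_{t+1}}\ind_{A_t}\le0.48r$ for every $t$, so $A_T$ occurs.

In both cases, $u(\bar x_n)=-\HH^{-1}n^{-1}\sum_i\xi_i+o_p(n^{-1/2})$. This is
$O_p(n^{-1/2})$ by Assumption~\ref{ass:stream} with $X=x_\star$. The first
expansion in \eqref{eq:chart} now proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of the solver criteria}

The passage from convergence to a robust geometric rate uses a compactness
argument familiar for homogeneous systems; compare \citet{Ryan} and
\citet{DaiLiao}.

\begin{proof}[Proof of Theorem~\ref{thm:solvers}]
Let $(A_t)$ be any sequence as in Assumption~\ref{ass:solver}, and define
$\norm\cdot_t$ accordingly.

(i) Since $A_t\in\F_t$, we have
$\norm{p_t}_t\le\theta\norm{v_t}_t
\le\theta(\norm{p_{t-1}}_{t-1}+\norm{\iota_t}_t)$. Iteration gives
\eqref{eq:track}. The pathwise case is identical.

(iii) Every run satisfies, for some $C_1\ge1$,
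\begin{equation}\label{eq:growth}
 \norm{y_{j+1}}\le C_1\norm{y_j}+\norm{\iota_{j+1}} .
\end{equation}
Fix $\norm y=1$, $c\in\mathcal C$, a block $\boldsymbol\Omega$ of $N$ seeds, and
$\tau\in[0,1]$. Let $\Psi(y,c,\boldsymbol\Omega,\tau)$ be the supremum of
$\norm{y_N}^2$ over runs from $(y,c)$ with these seeds and with
$\norm{\iota_j}\le\tau$ for $1\le j\le N$. An empty supremum is zero.

By \eqref{eq:growth} and closedness of $\mathcal A$, the set of all such runs
and parameters is compact. Hence $\Psi$ is bounded and upper semicontinuous. By
Fatou's lemma, $\E\Psi$ is upper semicontinuous in $(y,c,\tau)$. Its supremum at
$\tau=0$ is below one. Compactness therefore gives $\tau>0$ and
$\vartheta\in(0,1)$ such that
$\E\Psi(y,c,\boldsymbol\Omega,\tau)\le\vartheta^2$ for all $(y,c)$.

Consider the actual run between times $s$ and $s+N$, and put
$I=\sum_{s<j\le s+N}\norm{\iota_j}$. If $I<\tau\norm{y_s}$, scaling gives
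\[
 \norm{y_{s+N}}\le\norm{y_s}\,
 \Psi\big(y_s/\norm{y_s},c_s,(\Omega_s,\ldots,\Omega_{s+N-1}),\tau\big)^{1/2}.
\]
Otherwise \eqref{eq:growth} gives $\norm{y_{s+N}}\le C_1^N(1+1/\tau)I$. The
seed block is independent of $\F_s$, so
\[
 \norm{y_{s+N}}_{s+N}\le\vartheta\norm{y_s}_s
 +C\sum_{s<j\le s+N}\norm{\iota_j}_j .
\]
Iterate from $y_1=(\iota_1,0)$, and use \eqref{eq:growth} on the last incomplete
block. This gives
$\norm{y_t}_t\le C\sum_{j\le t}\vartheta^{(t-j)/N}\norm{\iota_j}_j$. Since
$\norm{p_t}\le C\norm{y_t}$, inequality \eqref{eq:track} follows with
$\theta=\vartheta^{1/N}$. Without seeds, the argument is pathwise.

(ii) Suppose there were arbitrarily long noiseless runs with $\norm{y_0}=1$ and
all $\norm{y_j}\ge1/2$. By \eqref{eq:growth} and closedness, a diagonal
subsequence would converge to an infinite noiseless run with the same property.
This contradicts the hypothesis. By scaling, there is therefore $N_0$ such that
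every noiseless run halves $\norm y$ within $N_0$ steps. Repeating this, and
using \eqref{eq:growth} for the last steps, gives
$\norm{y_N}\le C_1^{N_0}2^{1-N/N_0}\norm{y_0}$. Case (iii) applies for large
$N$.
\end{proof}

\subsection{Proofs for the online recursion}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Put
\[
 \lambda_k=\gamma_kz_{k-1},\qquad f_k=G(x_k)+\lambda_k,\qquad
 e_k=m_k-G(x_k),\qquad\nu_k=g_k-G(x_k),
\]
so that $v_k=f_k+e_k$. Let $F^\dagger$ be the convex conjugate of $F$. The
optimality gap of the tilted objective is
\[
 W(x,\lambda)=F(x)+\ip\lambda x+F^\dagger(-\lambda).
\]
Strong convexity and smoothness imply that $W$ is comparable to
$\norm{G(x)+\lambda}^2$ and has a Lipschitz gradient. Moreover,
\[
 \nabla_xW=G(x)+\lambda,\qquad
 \norm{\nabla_\lambda W}=\norm{x-\nabla F^\dagger(-\lambda)}
 \le C\norm{G(x)+\lambda}.
\]
Define
\[
 Q_k=\E\norm{e_k}^2,\quad P_k=\E W(x_k,\lambda_k),\quad
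 \Lambda_k=\E\norm{\lambda_k}^2,\quad \Sigma_k=Q_k+P_k+\Lambda_k .
\]
These are finite by induction. Since
$\norm{x_k-x_\star}\le C\norm{f_k-\lambda_k}$, the moment hypotheses give
\[
 \E\norm{x_k-x_\star}^2\le C\Sigma_k,\quad
 \E\norm{D_k}^2\le C(\Sigma_k+\beta_k),\quad
 \E\norm{\nu_k}^2+\E\norm{\nu_{k+1}}^2\le C(1+\Sigma_k).
\]

\emph{Moving average.} We have
\[
 e_{k+1}=(1-\beta_{k+1})\{e_k+G(x_k)-G(x_{k+1})\}+\beta_{k+1}\nu_{k+1}.
\]
The last term is orthogonal in $L^2$ to the others. Convexity of the squared
norm gives
\[
 Q_{k+1}\le(1-\beta_{k+1})Q_k+C\frac{\eta_k^2}{\beta_k}(\Sigma_k+\beta_k)
 +C\beta_k^2(1+\Sigma_k).
\]

\emph{Feedback term.} Since $g_k=f_k-\lambda_k+\nu_k$,
\[
 \lambda_{k+1}=\frac{\gamma_{k+1}}{\gamma_k}
 \{(1-\gamma_k)\lambda_k+\gamma_kf_k+\gamma_k\nu_k\}.
\]
The pair $(x_k,\lambda_k)$ is determined before observation $k$. Orthogonality
and convexity give
\[
 \Lambda_{k+1}\le(1-\gamma_k)\Lambda_k+C\gamma_kP_k+C\gamma_k^2(1+\Sigma_k).
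\]
Also, $1-\gamma_{k+1}/\gamma_k=O(1/k)=O(\gamma_k)$, so
\[
 \norm{\lambda_{k+1}-\lambda_k-\gamma_{k+1}\nu_k}
 \le C\gamma_k(\norm{f_k}+\norm{\lambda_k}).
\]

\emph{Tilted objective.} By \eqref{eq:angle} and Young's inequality,
\[
 \E\ip{f_k}{D_k}=\E\ip{v_k}{D_k}-\E\ip{e_k}{D_k}
 \ge\tfrac{c_1}2\E\norm{v_k}^2-C(Q_k+\beta_k)
 \ge cP_k-C(Q_k+\beta_k).
\]
Expand $W$ using its Lipschitz gradient. The first order term in $\nu_k$ has
mean zero, and we obtain
\[
 P_{k+1}\le(1-c\eta_k)P_k+C\eta_k(Q_k+\beta_k)+C\gamma_k\Sigma_k
 +C\eta_k^2(\Sigma_k+\beta_k)+C\gamma_k^2(1+\Sigma_k).
\]

\emph{State rate.} Because $\gamma_k=o(\eta_k)$ and $\eta_k=o(\beta_k)$, there
are $c,C>0$ and a deterministic sequence $\epsilon_k\to0$ such that, for large
$k$,
\begin{align*}
 Q_{k+1}&\le(1-c\beta_k)Q_k+\beta_k[C\beta_k+\epsilon_k\Sigma_k],\\
 P_{k+1}&\le(1-c\eta_k)P_k+\eta_k[CQ_k+C\beta_k+\epsilon_k\Sigma_k],\\
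 \Lambda_{k+1}&\le(1-c\gamma_k)\Lambda_k
 +\gamma_k[CP_k+C\beta_k+\epsilon_k\Sigma_k].
\end{align*}
Put $A=\max(1,8C/c)$. Choose $k_0$ so that, for $k\ge k_0$, these inequalities
hold together with
\[
 3A^2\epsilon_k\le c/4,\qquad\gamma_k\le\eta_k\le\beta_k\le1/c,\qquad
 1-c\gamma_k/2\le\beta_{k+1}/\beta_k .
\]
The last requirement is possible because $k\gamma_k\to\infty$. Choose $M\ge A$
so that
\begin{equation}\label{eq:rates}
 Q_k\le M\beta_k,\qquad P_k\le AM\beta_k,\qquad\Lambda_k\le A^2M\beta_k
\end{equation}
at $k=k_0$. Whenever \eqref{eq:rates} holds, each square bracket is at most
$c/2$ times the corresponding bound in \eqref{eq:rates}. Each quantity at time
$k+1$ is then at most $1-c\gamma_k/2$ times its bound at time $k$. Thus
\eqref{eq:rates} holds for all $k\ge k_0$. In particular,
\[
 \E\norm{x_k-x_\star}^2=O(k^{-\alpha_1}),\qquad
 \norm{z_n}_{L^2}=\Lambda_{n+1}^{1/2}/\gamma_{n+1}
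 =O(n^{\alpha_3-\alpha_1/2})=o(\sqrt n).
\]

\emph{Averaging.} With $r_k=G(x_k)-\HH(x_k-x_\star)$,
\[
 n\HH(\bar x_n-x_\star)+\sum_{k\le n}\xi_k
 =z_n-\sum_{k\le n}r_k-\sum_{k\le n}(\nu_k-\xi_k).
\]
We have $\sum_k\E\norm{r_k}=O(n^{1-\alpha_1})=o(\sqrt n)$. The last sum is a
martingale. For every $\tau>0$,
\[
 \E\norm{\nu_k-\xi_k}^2\le
 \sup_{\norm{x-x_\star}\le\tau}\E\norm{\widehat G_1(x)-\xi_1}^2
 +C(1+\tau^{-2})\E\norm{x_k-x_\star}^2 .
\]
Its increments therefore tend to zero in $L^2$, and its $L^2$ norm is
$o(\sqrt n)$. Strong convexity makes $\HH$ invertible, which completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
The solver satisfies \eqref{eq:angle}. With $\lambda_k=0$, the recursions for
$Q_k$ and $P_k$ above still hold. The same induction, with contraction factor
$1-c\eta_k/2$, gives
$\norm{x_k}_{L^2}+\norm{m_k}_{L^2}=O(k^{-\alpha_1/2})$. Now
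\[
 D_k=\frac{x_k-x_{k+1}}{\eta_k},\qquad
 x_k+\xi_k=m_{k-1}+\frac{m_k-m_{k-1}}{\beta_k}.
\]
Summation by parts yields
\[
 \sum_{k\le n}\E D_k=O(n^{\alpha_2-\alpha_1/2}),\qquad
 n\E\bar x_n=\sum_{k\le n}\E m_k+O(n^{\alpha_1/2}).
\]
Since $D_k=m_k+\theta|m_k|$, it follows that
\[
 n\E\bar x_n=-\theta\sum_{k\le n}\E|m_k|+o(n^{1-\alpha_1/2}).
\]
For large $k$, put $j=k-\lfloor k^{\alpha_1}\rfloor$. In $m_k$, the weights of
$x_i+\xi_i$ for $j<i\le k$ are all of exact order $\beta_k$. Replacing these
$x_i$ by $x_{j+1}$ changes $m_k$ in $L^2$ by
$O(k^{\alpha_1}\eta_k\sqrt{\beta_k})=o(\sqrt{\beta_k})$. What remains is a
variable determined before observation $j+1$, plus an independent centered
Gaussian variable with variance of exact order $\beta_k$. Hence
$\E|m_k|\ge c\sqrt{\beta_k}$, and $\E\bar x_n\le-c'n^{-\alpha_1/2}$ for large
$n$. Since $\norm{\bar x_n}_{L^2}=O(n^{-\alpha_1/2})$, the Paley-Zygmund
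inequality proves the claim.
\end{proof}

\end{document}
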